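\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\topl}{\mathrm{Top}_\ell}
\newcommand{\tp}{\mathit{top}}
\newcommand{\fav}{\mathit{fav}}
\newcommand{\Ack}{\mathrm{Ack}}
\newcommand{\td}{\tilde d}
\newenvironment{mech}[2]
{\par\bigskip\noindent\begin{minipage}{\textwidth}\hrule\smallskip
\noindent\textbf{Mechanism} \textsc{#1}\hfill #2\par\smallskip\hrule\smallskip}
{\smallskip\hrule\end{minipage}\par\bigskip}

\title{Committee Election with Non-Adaptive Value Queries:\\ An Inverse-Ackermann Tradeoff}
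\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In metric $k$-committee election, the rankings of the $n$ agents do not suffice for bounded
distortion, so mechanisms also ask the agents for a few distances. The known constant-distortion
mechanisms for general metrics choose these value queries adaptively, over many rounds. We study
\emph{ballot mechanisms}, in which an agent's queries depend only on her identity, her own ranking,
a public random seed, and the list of first choices. When the agents are also the candidates, this
list carries no information, and such a mechanism needs no interaction at all.

For every $\lambda\geq 14$, we give a ballot mechanism that asks each agent at most $\lambda$ queries in
expectation and has expected distortion $O(\alpha(n,\lambda))$, where $\alpha$ is the two-parameter
inverse Ackermann function. The same ballots serve every $k$ and every monotone symmetric norm of the
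agents' costs. In particular, $O(\log^* n)$ expected queries per agent give constant distortion. The
tradeoff is tight for ballot mechanisms: for the sum of the $\ell$ largest costs, with any
$\ell\leq n/\log n$ and a suitable $k$, every such mechanism has distortion $\Omega(\alpha(n,\lambda))$.

We also consider deterministic mechanisms that read all rankings and then ask one round of queries.
When the agents are the candidates, one query per agent determines the \emph{entire metric} within a
factor of $8$. With a separate candidate set, $\Theta(\log n)$ queries per agent are sufficient for constant
distortion and, in the worst case over $k$ and the objective, necessary.
\end{abstract}

\section{Introduction}

In the metric $k$-committee election problem, a set $\C$ of $n$ agents and a set $A$ of candidates lie in
an unknown metric space with distance $d$. Each agent ranks the candidates by distance. We must elect a set
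$S\subseteq A$ of at most $k$ candidates, and agent $v$ then pays $d(v,S)=\min_{a\in S}d(v,a)$. The goal is
to minimize a norm of the cost vector $d(\C,S)$. A standard choice is $\topl$, the sum of the $\ell$ largest
costs, which gives $k$-center for $\ell=1$ and $k$-median for $\ell=n$. The \emph{distortion}~\cite{PR06} of a
mechanism is the worst-case ratio of its expected cost to the optimum.

For $k\geq 3$, rankings alone give no bound on the distortion~\cite{CSV22,PS25}. Burkhardt et
al.~\cite{BCFRSS24} and Pulyassary and Swamy~\cite{PS25} therefore allow \emph{value queries}, each of which
reveals one distance $d(v,a)$. For $\topl$, the latter obtain constant distortion with $O(\log k\log n)$
queries per agent.

These mechanisms are highly interactive. They simulate sequential clustering algorithms, so the question put
to one agent depends on the answers of others. In an election, however, every voter fills in a ballot once,
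without seeing the other ballots. This leads to the question that we study: \emph{how many numbers must be added
to a ranked ballot in order to elect a near-optimal committee?}

\subsection{Our contributions}

We consider two kinds of non-adaptive mechanisms. A \emph{one-round mechanism} reads all rankings and then
asks all its queries at once. A \emph{ballot mechanism} is more restricted: an agent's queries are determined by
her identity, her own ranking, a public random seed, and the list of the agents' first choices. If $A=\C$,
everyone is her own first choice, so the agents simply submit their ballots simultaneously. If $A\neq\C$, the
ballots are preceded by a poll of first choices.

Our main result determines the best distortion of ballot mechanisms up to a constant factor. Let
\[
\Ack_0(x)=x+1,\qquad \Ack_{j+1}(x)=\Ack_j^{(x+1)}(x),\qquad
\alpha(n,\lambda)=\min\{j\geq 1:\Ack_j(\lambda)\geq n\},
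\]
where the superscript denotes iteration. Throughout, $\lambda$ is a positive integer, $n\geq 2$, and $\log$ has
base $2$.

\begin{theorem}\label{thm:upper}
For every $\lambda\geq 14$, there is a ballot mechanism that asks each agent at most $\lambda$ queries in
expectation and has distortion $O(\alpha(n,\lambda))$ for every candidate set, every $k$, and every monotone
symmetric norm. Its queries depend on neither $k$ nor the norm. If $A=\C$, then with probability $1$ it computes
a metric $\td$ with $d\leq\td\leq O(\alpha(n,\lambda))\cdot d$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $n$, $\lambda$ and $\ell\leq n$, there is a $k$ for which every ballot mechanism that asks at most
$\lambda n$ queries in total, in expectation, has distortion at least $(\alpha(n/\ell,\lambda)-20)/8$ under
$\topl$. This holds even if $A=\C$.
\end{theorem}

For $\ell\leq n/\log n$, we have $\alpha(n/\ell,\lambda)\geq\alpha(n,\lambda)-2$. So for these $\ell$ and all
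$\lambda\geq14$, the optimal distortion, in the worst case over $k$, is $\Theta(\alpha(n,\lambda))$. Since
$\alpha(n,\lambda)\leq 3$ for $\lambda\geq\log^*n$, an expected $O(\log^* n)$ numbers per ballot give constant
distortion. So does the inverse of any fixed function $\Ack_j$, but no constant number does.

The lower bound uses the fact that an agent's queries are fixed before the other rankings are seen. Our next
result shows that, when $A=\C$, seeing them removes the inverse Ackermann term and the need for randomness.

\begin{theorem}\label{thm:peer}
Let $A=\C$. There is a deterministic one-round mechanism that asks $n-1$ queries, at most one per agent, and
computes a metric $\td$ with $d\leq\td\leq 8d$.
\end{theorem}

Optimizing under $\td$ gives distortion $8$ for every minimization problem in which the cost of each solution is
monotone and positively homogeneous in the distances. This includes committee election under any monotone norm
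and any constraints on the committee, as well as minimum-cost matchings and tours. The number $n-1$ is optimal up
to an additive $O(\log n)$ (Theorem~\ref{thm:detlb}(b)). A separate candidate set changes the picture for
deterministic mechanisms.

\begin{theorem}\label{thm:det}
For arbitrary $A$, there is a deterministic ballot mechanism with $\lfloor\log n\rfloor+1$ queries per agent and
distortion at most $33$ for every $k$ and every monotone symmetric norm. Conversely, if $n\geq16$ is a power of two and
$2\log n\leq k\leq n/2$, then every deterministic one-round mechanism with at most $\lambda n$ queries has
distortion at least $(\log n-2)/(4\lambda)$ for $k$-median.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
\textbf{Mechanism}&\textbf{Setting}&\textbf{Queries per agent}&\textbf{Distortion}&\textbf{Source}\\
\midrule
Adaptive, randomized&any $A$&$O(\log k\log n)$&$O(1)$&\cite{PS25}\\
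\midrule
Ballot, randomized&any $A$&$\lambda\geq14$, in expectation&$O(\alpha(n,\lambda))$&Theorem~\ref{thm:upper}\\
Ballot, deterministic&any $A$&$\lfloor\log n\rfloor+1$&$33$&Theorem~\ref{thm:det}\\
One round, deterministic&$A=\C$&$1$&$8$&Theorem~\ref{thm:peer}\\
\bottomrule
\end{tabular}
\caption{Upper bounds. The first row is for $\topl$ and holds with constant probability. The other rows hold for
all monotone symmetric norms.}
\end{table}

Each of our mechanisms runs in polynomial time, apart from one call to a clustering algorithm on a known metric.
The stated bounds assume that this call is solved exactly. A $\rho$-approximation algorithm multiplies them by at
most $\rho$; for $\topl$, one can take $\rho=5+\varepsilon$ in polynomial time~\cite{CS19}.

\paragraph{Technical contributions and overview.}
Like the black-box reduction of~\cite{PS25}, our mechanisms build an approximate metric and optimize over it. They
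need no estimate of the optimum. Our starting point is that, for \emph{any} ordering of the agents, the rankings
reduce the distance between two agents to their distances from one prefix of the ordering
(Lemma~\ref{lem:pair}). It remains to estimate all agent-to-prefix distances.

\begin{enumerate}[leftmargin=*,itemsep=0.3ex]
\item \textbf{Chains of landmarks (Section~\ref{sec:upper}).}
In a random ordering, short prefixes contain few agents, so we can afford to ask these agents more questions. We
estimate an agent's distance to a prefix by passing through landmarks in shorter and shorter prefixes. Each step
adds a constant to the approximation factor, and $O(\alpha(n,\lambda))$ steps suffice. When $A\neq\C$, a landmark is a
candidate and cannot be queried, so a sampled agent near it answers in its place. We show that the resulting errors
are dominated, in all symmetric norms at once, by costs that every committee must pay.

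\item \textbf{Nested windows (Section~\ref{sec:lower}).}
After a random relabeling, a ballot mechanism queries each position of a ranking with a probability that does not
depend on the instance. We find nested windows of positions that are queried less and less often. In these windows
we hide the difference between a long path and a uniform metric.

\item \textbf{An ordinal farthest-first traversal (Section~\ref{sec:det}).}
If all rankings are known and $A=\C$, we can choose an ordering for which every agent-to-prefix distance is within a
factor of $2$ of a single queried number. No chains are then needed.
\end{enumerate}

\subsection{Related work}

Metric distortion was introduced by Anshelevich et al.~\cite{ABEPS18}, and the optimal deterministic distortion
for one winner is $3$~\cite{GHS20}. Tradeoffs between distortion and value queries have been studied extensively
for welfare maximization; see~\cite{ABFV21,ES25}.

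For metric committees with $A=\C$, Burkhardt et al.~\cite{BCFRSS24} obtain distortion $4$ for $k$-center with $2k$
queries, and also treat $(k,z)$-clustering. Gadekar et al.~\cite{GGTT25} add fairness constraints to $k$-center.
Besides the bound quoted above, Pulyassary and Swamy~\cite{PS25} give per-agent bounds that are independent of $n$
for fixed $k$ and $\ell$, and a total bound of $O(k^2\log\ell\log^2n)$ when $A=\C$. These mechanisms are adaptive,
and for small $k$ they can ask fewer queries than ours. Fotakis et al.~\cite{FGP24} study the line, where the
distances between consecutive candidates determine the metric on the candidates. For single-winner elections, Chen
et al.~\cite{CCW26} study rounds of communication, and Frank and Peters~\cite{FP26} use a preliminary plurality poll.

Several of our tools have earlier sources. The nearest points in the prefixes of a random ordering form Cohen's
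least-element lists~\cite{Cohen97}, and nested random landmarks underlie the distance oracles of Thorup and
Zwick~\cite{TZ05}. Inverse-Ackermann tradeoffs between storage and the number of steps are classical for range
queries~\cite{Yao82,AS87}. The recursions in our upper and lower bounds are of this kind, and are close in spirit to
Pettie's lower bound for online spanning-tree verification~\cite{Pettie06}. Theorem~\ref{thm:peer} runs Gonzalez's
traversal~\cite{Gonzalez85} on an ordering of pairs used for ordinal spanning trees~\cite{HM26}. An adaptive
approximate version of that traversal appears in~\cite{BCFRSS24}, whose binary-tree instances we also adapt in
Section~\ref{sec:detlb}.

\section{Preliminaries}\label{sec:prelim}

An instance consists of a metric $d$ on $\C\cup A$ and, for each agent, a strict ranking of $A$ in non-decreasing
order of distance. As in~\cite{PS25}, distinct points may be at distance zero. If $A=\C$, each agent ranks herself
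first. The objective is a norm $f$ on $\mathbb{R}^{\C}$ that is monotone on nonnegative vectors and invariant under
permutations of the coordinates. We write $\OPT=\min_{|S|\leq k}f(d(\C,S))$. A mechanism has distortion at most $D$
if its output $S$ satisfies $\E f(d(\C,S))\leq D\cdot\OPT$ on every instance.

Let $\tp(v)$ be the first choice of $v$, and let $r_v=d(v,\tp(v))$. Every committee costs $v$ at least $r_v$, so
$f(r)\leq\OPT$. If $A=\C$, then $r=0$.

\begin{definition}
A \emph{one-round mechanism} draws a random seed and chooses all its value queries as a function of the seed and
the rankings. It is a \emph{ballot mechanism} if the set of queries put to $v$ depends only on the seed, on $v$, on the
ranking of $v$, and on the list $(\tp(u))_{u\in\C}$. In both cases, the output may depend on the seed, all rankings and
all answers. The mechanism knows $\C$, $A$, $k$ and $f$.
\end{definition}

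The \emph{list} of $v$ is the ordering of $\C$ that starts with $v$ and sorts the other agents $u$ by the rank that
$v$ gives to $\tp(u)$, with ties broken by index. For nonempty $X\subseteq\C$, let $\fav_X(v)$ be the first member of
$X$ in this list. Define
\[
\delta(v,u)=d(v,\tp(u)),\qquad \delta(v,X)=\min_{u\in X}\delta(v,u)=\delta(v,\fav_X(v)).
\]
One value query to $v$ reveals $\delta(v,X)$. Note that $\delta(v,X)\geq r_v$.

The functions $\Ack_j(x)$ are increasing in both arguments for $x\geq1$, and $\Ack_2(x)=2^{x+1}(x+1)-1$. Hence, for
$x\geq 1$,
\begin{equation}\label{eq:ack}
\Ack_{j+1}(x)\geq\Ack_j(\Ack_j(x))\geq\Ack_j(x+1),\qquad
\Ack_j(x)\geq\max\{3x,x^3,2^x\}\ \text{ if } j\geq2 .
\end{equation}

\paragraph{Reducing to a known metric.}
It suffices to estimate distances between agents, and we may make additive errors of small norm. The last step below
is the usual passage from agents to their first choices; compare~\cite{AZ21}.

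\begin{lemma}\label{lem:reduce}
Let $K\geq1$ and $z\in\mathbb{R}_{\geq0}^{\C}$, and let $\hat d$ be a symmetric function with
\begin{equation}\label{eq:est}
d(u,v)\leq\hat d(u,v)\leq K\bigl(d(u,v)+r_u+r_v+z_u+z_v\bigr)\qquad\text{for all distinct }u,v\in\C.
\end{equation}
Let $\td$ be the shortest-path metric of $\hat d$ on $\C$. Let $T\subseteq\C$ minimize $f(\td(\C,T))$ subject to
$|T|\leq k$, within a factor $\rho$. Then the committee $\tp(T)=\{\tp(t):t\in T\}$ has cost at most
$(1+8\rho K)\OPT+4\rho Kf(z)$.
\end{lemma}

\begin{proof}
We have $d\leq\td\leq\hat d$ on pairs of distinct agents. Fix an optimal committee and its clusters. Let $x_v\geq r_v$ be the
cost of $v$ under this committee, and put $y=2x+z$. If $u$ and $v$ are in the same cluster, then $d(u,v)\leq x_u+x_v$, so
$\td(u,v)\leq K(y_u+y_v)$. Taking an agent of least $y$-value from each cluster gives a set $T^*$ with
$\td(v,T^*)\leq2Ky_v$ for all $v$. Hence $f(\td(\C,T))\leq2\rho K(2\OPT+f(z))$.

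For $t\in T$, we have $r_t\leq d(t,v)+r_v$, and so $d(v,\tp(t))\leq2d(v,t)+r_v$. Thus
$d(v,\tp(T))\leq2\td(v,T)+x_v$. Applying $f$ finishes the proof.
\end{proof}

\paragraph{Reducing pairs to prefixes.}

\begin{lemma}\label{lem:pair}
Fix any ordering of $\C$. For distinct $u,v\in\C$, the lists of $u$ and $v$ determine a nonempty prefix $X=X_{uv}$ of
the ordering with the following properties.
\begin{enumerate}[(a),noitemsep]
\item $d(u,v)\leq\delta(u,X)+\delta(v,X)\leq3d(u,v)+2(r_u+r_v)$.
\item If $A=\C$, then one of $\delta(u,X)$, $\delta(v,X)$ and their sum lies in $[d(u,v),2d(u,v)]$, and the lists
identify such a choice.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_v$ be the initial segment of the list of $v$ that ends with $u$, and define $B_u$ symmetrically. Let $x$ be the
earliest member of $B_u\cup B_v$ in the ordering, and let $X$ be the prefix ending with $x$. By symmetry, assume
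$x\in B_v$. Then
\[
\delta(v,X)\leq\delta(v,x)\leq\delta(v,u)\leq d(u,v)+r_u,\qquad
\delta(u,X)\leq d(u,v)+\delta(v,X)\leq2d(u,v)+r_u .
\]
This gives the upper bound in (a).

Suppose that $x\in B_u$. Then $X\cap B_u=X\cap B_v=\{x\}$, so $x=\fav_X(u)=\fav_X(v)$. The triangle inequality through
$\tp(x)$ gives the lower bound in (a). If $A=\C$, then $\delta(u,X)$ and $\delta(v,X)$ are both at most $d(u,v)$, so their
sum satisfies (b).

Otherwise $X\cap B_u=\varnothing$, so $\delta(u,X)\geq\delta(u,v)$. Then
$d(u,v)\leq\delta(u,v)+r_v\leq\delta(u,X)+\delta(v,X)$. If $A=\C$, then $\delta(u,X)$ satisfies (b).
\end{proof}

\section{A ballot mechanism with \boldmath$O(\alpha(n,\lambda))$ distortion}\label{sec:upper}

\subsection{The mechanism}

Let $b=\lambda-13\geq1$ and $H=\lceil\log_8n\rceil$. We use nested random sets $\C=L_0\supseteq L_1\supseteq\dots\supseteq L_H$
of \emph{landmarks}, where $L_h$ has density $8^{-h}$. A tree on the levels $0,\dots,H$ specifies the questions: an agent who
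reports at level $h$ gives her distance to $L_g$ for each child $g$ of $h$. High levels have few reporters, so they can
have many children.

\begin{claim}\label{cl:tree}
There is a tree on $\{0,\dots,H\}$, rooted at $0$, in which each child is larger than its parent, the root has at most $b$
children, each $h\geq1$ has at most $h+1$ children, and the height is at most $\alpha(n,\lambda)+14$.
\end{claim}

\begin{proof}
We show by induction on $j$ that, for $h\geq1$, the integers in $[h,\Ack_j(h))$ carry a tree of height at most $j$, rooted at
$h$, in which each node $g$ has at most $g+1$ children, all larger than $g$. For $j=0$, the tree is a single node. For the
inductive step, let $h_0=h+1$ and $h_{i+1}=\Ack_j(h_i)$. Attach to $h$ the trees on $[h_i,h_{i+1})$ for $i=0,\dots,h$. Since
$h_{h+1}\geq\Ack_{j+1}(h)$, we obtain the required tree by deleting the nodes that are too large.

Now give the root $0$ the children $1,\dots,b$, attach at $b$ the tree for $j=\alpha(n,b)$, and keep only the nodes up to
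$H<n$. By~\eqref{eq:ack}, $\Ack_{j+13}(b)\geq\Ack_j(\lambda)$ for all $j$, so $\alpha(n,b)\leq\alpha(n,\lambda)+13$.
\end{proof}

Partition $(0,1]$ into the intervals $I_h=(8^{-h-1},8^{-h}]$ for $0\leq h<H$, and $I_H=(0,8^{-H}]$.

\begin{mech}{Ballot}{at most $\lambda$ expected queries per agent}
\begin{enumerate}[leftmargin=*,itemsep=0.3ex]
\item \emph{Seed.} Give each agent an independent uniform label $\tau_v\in(0,1]$. Let $S_\theta=\{v:\tau_v\leq\theta\}$ and
$L_h=S_{8^{-h}}$. For $1\leq h\leq H$, put each agent in $R_h$ with probability $2^{-h}$, independently of everything else. The
\emph{reporters} at level $h\geq1$ are the agents in $L_h\cup R_h$. Everyone reports at level $0$.

\item \emph{Queries.} Let $\X_h$ consist of the nonempty sets among $S_\theta$ for $\theta\in I_h$, and $L_g$ for children $g$ of
$h$. Each reporter $v$ at level $h$ gives $\delta(v,X)$ for all $X\in\X_h$. Repeated queries are asked only once.

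\item \emph{Proxies.} For $h\geq1$ and $w\in L_h$, the \emph{cell} of $w$ at level $h$ is $\{v:\fav_{L_h}(v)=w\}$. Its \emph{proxy} is a
level-$h$ reporter $p$ in the cell with least $\delta(p,L_h)$. Let $\pi_h(v)$ be the proxy of the cell containing $v$.

\item \emph{Chains.} Set $U_0(v,X)=\delta(v,X)$ for $X\in\X_0$. For $h\geq1$ with parent $g$, and $X\in\X_h$, set
\[
U_h(v,X)=U_g(v,L_h)+\delta(\pi_h(v),L_h)+\delta(\pi_h(v),X).
\]

\item \emph{Output.} Order the agents by label. For each pair $u\neq v$, take $X=X_{uv}$ from Lemma~\ref{lem:pair} and a level $h$
with $X\in\X_h$, and set $\hat d(u,v)=U_h(u,X)+U_h(v,X)$. Return the committee of Lemma~\ref{lem:reduce}.
\end{enumerate}
\end{mech}

The labels are distinct with probability $1$, and then every nonempty prefix belongs to some $\X_h$. Each set in $\X_h$ is
contained in $L_h$. If $h\geq1$ and $L_h$ is nonempty, then it belongs both to $\X_h$ and to the family of the parent of $h$. The cell
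of $w$ contains the reporter $w$, so its proxy exists and satisfies
\begin{equation}\label{eq:proxy}
\delta(\pi_h(w),L_h)\leq r_w .
\end{equation}
Thus all steps are well defined and use only reported values. The sets in $\X_h$ and the reporters depend only on the seed, so
this is a ballot mechanism.

\subsection{Analysis of Mechanism \textsc{Ballot}: Proof of Theorem~\ref{thm:upper}}

A proxy may be farther from its landmark than an agent that it serves. We measure this by
\[
z_v=\max_h\bigl(\delta(\pi_h(v),L_h)-\delta(v,L_h)\bigr)^+,
\]
where $h$ ranges over the levels $h\geq1$ with $L_h\neq\varnothing$, and $z_v=0$ if there is no such level. We first bound the error of
a chain in terms of $z$, and then bound $z$.

\begin{lemma}\label{lem:chain}
If level $h$ has depth $j$ in the tree, then for all $v\in\C$ and $X\in\X_h$,
\[
\delta(v,X)\leq U_h(v,X)\leq(4j+1)\bigl(\delta(v,X)+z_v\bigr).
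\]
\end{lemma}

\begin{proof}
We use induction on $j$; the case $j=0$ is clear. Let $g$ be the parent of $h$, and let $p=\pi_h(v)$. Since $p$ and $v$ have the same
favorite in $L_h$, we have $d(v,p)\leq\delta(v,L_h)+\delta(p,L_h)$. Hence
\[
\delta(v,X)\leq d(v,p)+\delta(p,X)\leq U_g(v,L_h)+\delta(p,L_h)+\delta(p,X)=U_h(v,X).
\]
For the upper bound, $X\subseteq L_h$ gives $\delta(v,L_h)\leq\delta(v,X)$, and so $\delta(p,L_h)\leq\delta(v,X)+z_v$. Using
$\delta(p,X)\leq d(v,p)+\delta(v,X)$, we get
\[
\delta(p,L_h)+\delta(p,X)\leq2\delta(p,L_h)+\delta(v,L_h)+\delta(v,X)\leq4\bigl(\delta(v,X)+z_v\bigr).
\]
By induction, $U_g(v,L_h)\leq(4j-3)(\delta(v,X)+z_v)$. Adding the two bounds completes the proof.
\end{proof}

\begin{lemma}\label{lem:error}
For every instance, there is a random variable $M$ with $\E M\leq8$ such that $f(z)\leq Mf(r)$ for all monotone symmetric norms $f$
simultaneously.
\end{lemma}

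\begin{proof}
Condition on the labels; this fixes the cells. For $h\geq1$ and $w\in L_h$, sort the cell of $w$ by non-decreasing
$\delta(\cdot,L_h)$, and read in this order the coins that decide membership in $R_h$. Continue the sequence with fresh coins of the same
bias. For $w\notin L_h$, use fresh coins only. Let $G_{w,h}$ be the number of failures before the first success.

Cells at the same level are disjoint, so the $G_{w,h}$ are independent geometric variables, with $\E G_{w,h}^2\leq2\cdot4^h$. Their joint
law does not depend on the labels, so they are also independent of the labels. Therefore the variables
\[
Y_w=\sum_{h=1}^H\mathbf{1}[\tau_w\leq8^{-h}]\,G_{w,h}\qquad(w\in\C)
\]
are independent and identically distributed. By Minkowski's inequality,
\[
(\E Y_w^2)^{1/2}\leq\sum_{h\geq1}(8^{-h}\cdot2\cdot4^h)^{1/2}=2+\sqrt2 .
\]
Number the agents $w_1,\dots,w_n$ by non-increasing $r$-value, and set
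\[
M=\max\Bigl\{1,\ \max_{1\leq j\leq n}\frac1j\sum_{i=1}^jY_{w_i}\Bigr\}.
\]
Averages of i.i.d.\ variables form a reverse martingale. So Doob's $L^2$ maximal inequality gives
$\E M\leq1+2(2+\sqrt2)<8$.

Suppose that $z_v>t\geq0$. Let $h$ attain the maximum defining $z_v$, and let $w=\fav_{L_h}(v)$. Then $r_w>t$ by~\eqref{eq:proxy}. Moreover,
$\delta(v,L_h)$ is strictly smaller than the value of every reporter in the cell, so $v$ is among its first $G_{w,h}$ members. It follows
that, for all $t\geq0$,
\[
|\{v:z_v>t\}|\leq\sum_{w:\,r_w>t}Y_w\leq M\cdot|\{w:r_w>t\}| .
\]
For a nonnegative vector $y$, we have $\topl(y)=\int_0^\infty\min\{\ell,|\{v:y_v>t\}|\}\,dt$. Since $M\geq1$, we obtain
$\topl(z)\leq\topl(Mr)$ for every $\ell$. By the standard majorization inequality (see, e.g.,~\cite{CS19}), domination in every $\topl$ norm implies
domination in every monotone symmetric norm.
\end{proof}

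\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:pair}(a) and~\ref{lem:chain} and Claim~\ref{cl:tree}, the estimates $\hat d$ satisfy~\eqref{eq:est} with
$K=3\bigl(4(\alpha(n,\lambda)+14)+1\bigr)$. Lemmas~\ref{lem:reduce} and~\ref{lem:error} bound the cost by
$(1+8\rho K+4\rho KM)\OPT$, for all $k$ and $f$ simultaneously. The expectation of this bound is $O(\rho\,\alpha(n,\lambda))\cdot\OPT$. If
$A=\C$, then $r=0$, and $z=0$ by~\eqref{eq:proxy}. So $d\leq\td\leq Kd$.

\medskip\noindent\emph{Query complexity.}
Fix $v$, and condition on her label and her coins, which determine the levels at which she reports. We count the query for $\tp(v)$ once.
Every other query concerns $\fav_{X\setminus\{v\}}(v)$ for some $X\in\X_h$.

Consider the sets $S_\theta$ with $\theta\in I_h$, where $h<H$. Condition also on the set $L_h\setminus\{v\}$, and read it in the order of the
list of $v$. Its labels are independent and uniform in $(0,8^{-h}]$. The $i$th agent can be the favorite in such a set only if the first
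$i-1$ labels exceed both $8^{-h-1}$ and the $i$th label. Distinguishing whether the $i$th label exceeds $8^{-h-1}$, we find that the expected number
of distinct favorites is at most
\[
\sum_{i\geq1}\Bigl(\frac18\Bigl(\frac78\Bigr)^{i-1}+\frac1i\Bigl(\frac78\Bigr)^i\Bigr)=1+\ln8<4 .
\]
For $h=H$, this expectation is at most $\E|L_H\setminus\{v\}|\leq1$. Each child of $h$ adds at most one query. So the expected number of queries
to $v$ is at most
\[
1+(4+b)+\sum_{h\geq1}(8^{-h}+2^{-h})(h+5)<b+13=\lambda .\qedhere
\]
\end{proof}

\section{A lower bound for ballot mechanisms: Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We first give an outline. The instance consists of many gadgets that are far from each other. In a \emph{flat} gadget, one center serves
everyone within distance $1$. A \emph{stretched} gadget is a path of length $s$, so it needs several centers. The two kinds induce the same
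rankings, and we choose the numbers of agents along the path so that the ballots rarely distinguish them. The mechanism then does not know
where to put its spare centers.

Let $s=\lfloor(\alpha(n/\ell,\lambda)-19)/2\rfloor$. If $s<2$, the claimed bound is below $1$ and there is nothing to prove. Otherwise, set
$k=5s\ell+1$, and fix a ballot mechanism for $A=\C$ with at most $\lambda n$ expected queries on every instance. We show that its distortion is
at least $s/4$.

\paragraph{Query probabilities.}
Choose a uniformly random ordering of $\C$, and regard it as the ranking of its first element $v$. Let $p_i$ be the probability, over this choice
and the seed, that $v$ is asked about the candidate in position $i$. This is well defined because the list of first choices is always the identity.
Put $p_i=0$ for $i>n$, and write $p(W)=\sum_{i\in W}p_i$.

Take any instance and relabel its agents by a uniformly random permutation. The ranking of each agent of the original instance becomes a uniformly
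random ordering of $\C$. So each such agent is asked about position $i$ with probability exactly $p_i$. In particular, $\sum_ip_i\leq\lambda$.

\begin{lemma}\label{lem:windows}
There are intervals $W_j=(a_j,b_j]$, $j=0,\dots,s$, with integer endpoints and $W_0\supseteq\dots\supseteq W_s$, such that
$a_0\geq16$, $\ b_s\geq3a_s$, $\ 4s\ell\,b_0<n$, and
\[
a_{j+1}\geq a_j^3,\qquad p(W_{j+1})\leq a_j^{-2}\qquad\text{for all }j<s .
\]
\end{lemma}

\begin{proof}
Set $a_0=\lambda+15$. We maintain $b_j=\Ack_{2(s-j)+2}(a_j)$, which gives $b_s\geq3a_s$. Suppose that $W_j$ has been chosen, where $j<s$, and let
$i=2(s-j)\geq2$. By~\eqref{eq:ack},
\[
b_j=\Ack_{i+2}(a_j)\geq\Ack_{i+1}(\Ack_{i+1}(a_j))\geq\Ack_{i+1}(a_j^3)=\Ack_i^{(a_j^3+1)}(a_j^3).
\]
So $W_j$ contains $a_j^3$ disjoint intervals of the form $(y,\Ack_i(y)]$ with $y\geq a_j^3$. One of them has $p$-mass at most
$\lambda/a_j^3\leq a_j^{-2}$, and we take it as $W_{j+1}$.

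Finally, $b_0\geq a_0+2s$, so $4s\leq b_0^2$. By~\eqref{eq:ack},
\[
4s\,b_0\leq b_0^3\leq\Ack_{2s+2}(b_0)\leq\Ack_{2s+3}(\lambda+15)\leq\Ack_{2s+18}(\lambda)<n/\ell,
\]
where the last inequality holds because $2s+18<\alpha(n/\ell,\lambda)$.
\end{proof}

\paragraph{The gadget.}
A gadget consists of groups $P_0,\dots,P_s$ of co-located agents. For $i\neq j$, the distance between $P_i$ and $P_j$ is $1$ if the gadget is flat,
and $|i-j|$ if it is stretched. An agent of $P_j$ ranks herself first, then the rest of $P_j$, then the other groups $P_i$ by increasing $|i-j|$, and
then the agents outside the gadget. Ties are broken in a fixed way. These rankings are consistent with both metrics. Call a query \emph{revealing} if it
asks an agent of $P_j$ about an agent of $P_i$ in the same gadget, with $|i-j|\geq2$. Only revealing queries have different answers under the two metrics.

\begin{lemma}\label{lem:sizes}
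The groups can be given positive sizes, of total at most $b_0$, so that under a uniformly random relabeling, a fixed gadget receives a revealing query with
probability at most $1/4$.
\end{lemma}

\begin{proof}
Set $|P_j|=a_j$ for $j<s$, and let $N=a_0+\dots+a_{s-2}\leq a_{s-1}$. We will choose $m=|P_s|$ among the $a_s$ integers in $[a_s,2a_s)$. The total size is
then at most $2a_s+2a_{s-1}\leq3a_s\leq b_s\leq b_0$.

For an agent of $P_j$ with $j<s$, the revealing positions come after all of $P_{j+1}$, and so they exceed $a_{j+1}$. They are also at most
$b_s\leq b_{j+1}$. Thus they lie in $W_{j+1}$, and the expected number of revealing queries to $P_0\cup\dots\cup P_{s-1}$ is at most
$\sum_{j<s}a_j\cdot a_j^{-2}\leq2/a_0\leq1/8$.

For an agent of $P_s$, the revealing positions form the interval $J_m=(m+a_{s-1},\,m+a_{s-1}+N]\subseteq W_s$. Each position lies in $J_m$ for at most $N$
values of $m$. By averaging, some $m$ satisfies
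\[
p(J_m)\leq\frac{N\,p(W_s)}{a_s}\leq\frac1{a_{s-1}a_s}.
\]
For this $m$, the expected number of revealing queries to $P_s$ is $m\,p(J_m)\leq2/a_{s-1}\leq1/8$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Finishing the proof of Theorem~\ref{thm:lower}]
Take $4s\ell$ gadgets, and place the remaining agents together at one further location. There is at least one remaining agent, by
Lemma~\ref{lem:windows}. Agents in different ones of these $4s\ell+1$ parts are at distance $s\ell$. Stretch a uniformly random set of $\ell$ gadgets, leave the
others flat, and independently relabel the agents at random. Each part has diameter at most $s$, so this defines a metric consistent with the rankings. We have
$\OPT\leq\ell$: open a center in every group of every stretched gadget, and one center in each other part, for a total of $5s\ell+1=k$.

Condition on the relabeling and the seed. This fixes the rankings and the queries. Call a gadget \emph{quiet} if it receives no revealing query, and let $Q$ be the
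number of quiet gadgets. Suppose that $Q>0$, and condition further on which non-quiet gadgets are stretched. This fixes all answers, and hence the output $S$. It also fixes the number
$\ell'$ of stretched quiet gadgets, which form a uniformly random $\ell'$-subset of the quiet gadgets.

We claim that the conditional expected cost is at least
\begin{equation}\label{eq:cond}
\frac s2\cdot\ell'\cdot\frac{Q-s\ell}{Q}.
\end{equation}
If $S$ misses a part, its cost is at least $s\ell$, and the claim holds. Otherwise, at most $s\ell$ gadgets contain two or more centers, so at least $Q-s\ell$ quiet
gadgets contain exactly one. Each of these is stretched with probability $\ell'/Q$, and if it is, one of its agents pays at least $s/2$. At most $\ell$ gadgets are
stretched, so the $\topl$-cost is at least the sum of these payments. This proves the claim.

Given the relabeling and the seed, $\ell'$ has expectation $Q/(4s)$. So~\eqref{eq:cond} has expectation $(Q-s\ell)/8$, which is also a valid lower bound when $Q=0$.
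By Lemma~\ref{lem:sizes}, $\E Q\geq3s\ell$. The expected cost is therefore at least $s\ell/4$. Hence, on some instance in the support, the mechanism has expected cost at
least $s\ell/4\geq(s/4)\OPT$.
\end{proof}

\section{Deterministic mechanisms}\label{sec:det}

\subsection{One query per agent when \boldmath$A=\C$: Proof of Theorem~\ref{thm:peer}}

We first extend the rankings to a single ordering of all pairs. This is the ordering used in the ordinal version of Kruskal's algorithm of Ghassemi, Seddighin and
Seddighin; we follow its presentation in~\cite[Section~3.1]{HM26}.

\begin{claim}\label{cl:legal}
From the rankings, we can compute a numbering $\psi$ of the unordered pairs of distinct agents by distinct positive integers such that, with $\psi(v,v)=0$,
\[
\psi(v,a)\leq\psi(v,b)\ \Longrightarrow\ d(v,a)\leq d(v,b)\qquad\text{for all }v,a,b\in\C .
\]
\end{claim}

\begin{proof}
Form a digraph on the pairs, with an arc from $\{v,a\}$ to $\{v,b\}$ whenever $v$ ranks $a$ above $b$. Distances do not decrease along arcs, so they are constant on each
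strongly connected component. Number the pairs component by component, in topological order. Suppose that $0<\psi(v,a)<\psi(v,b)$; the other cases are trivial. If $v$ ranks $a$
above $b$, we are done. Otherwise there is an arc from $\{v,b\}$ to $\{v,a\}$, so the two pairs lie in one component and have equal length.
\end{proof}

The numbering need not reflect the lengths of disjoint pairs. We nevertheless run the farthest-first traversal on it. Write $\psi(v,S)=\min_{a\in S}\psi(v,a)$.

\begin{mech}{One-Query}{$n-1$ queries in one round}
\begin{enumerate}[leftmargin=*,itemsep=0.3ex]
\item Choose $x_1$ arbitrarily. For $j=2,\dots,n$, let $x_j$ maximize $\psi(\cdot,S_{j-1})$, where $S_i=\{x_1,\dots,x_i\}$. Let $c_i(v)$ be the member of $S_i$ that minimizes
$\psi(v,\cdot)$.
\item For all $j\geq2$ at once, ask $x_j$ for $q_j=d(x_j,c_{j-1}(x_j))$.
\item If $v\in S_i$, set $U(v,S_i)=0$. Otherwise, set $U(v,S_i)=2q_j$, where $j>i$ is the least index with $c_j(v)=x_j$.
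\item Let $\hat d(u,v)$ be the expression given by Lemma~\ref{lem:pair}(b) for the ordering $x_1,\dots,x_n$, with $U$ in place of $\delta$. Return the shortest-path metric $\td$
of $\hat d$.
\end{enumerate}
\end{mech}

\begin{lemma}\label{lem:farthest}
For all $v$ and $i$, we have $d(v,S_i)\leq U(v,S_i)\leq4d(v,S_i)$.
\end{lemma}

\begin{proof}
Assume $v\notin S_i$. The index $j$ in step~3 exists because $v$ is eventually chosen. By Claim~\ref{cl:legal}, $c_t(u)$ is a closest member of $S_t$ to $u$, for all $t$ and $u$.
Hence $q_j=d(x_j,S_{j-1})$. The choice of $j$ gives $c_{j-1}(v)=c_i(v)$, and so
\[
d(v,x_j)\leq d(v,S_{j-1})=d(v,S_i).
\]
It follows that $q_j\leq d(x_j,v)+d(v,S_{j-1})\leq2d(v,S_i)$, which is the upper bound.

Since $c_j(v)=x_j$, and $x_j$ maximizes $\psi(\cdot,S_{j-1})$, we have
\[
\psi(x_j,v)\leq\psi(v,S_{j-1})\leq\psi(x_j,S_{j-1})=\psi(x_j,c_{j-1}(x_j)).
\]
The first and last pairs share the agent $x_j$, so Claim~\ref{cl:legal} gives $d(x_j,v)\leq q_j$. Therefore
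$d(v,S_i)=d(v,S_{j-1})\leq d(v,x_j)+q_j\leq2q_j$.
\end{proof}

Lemmas~\ref{lem:pair}(b) and~\ref{lem:farthest} give $d\leq\hat d\leq8d$, and hence $d\leq\td\leq8d$. This proves Theorem~\ref{thm:peer}.\qed

\subsection{Logarithmically many queries for arbitrary \boldmath$A$}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:det}]
Let $N_t(v)$ be the set of the first $t$ agents in the list of $v$, and let $\delta_t(v)=\max_{x\in N_t(v)}\delta(v,x)$. Each agent reports $\delta_t(v)$ for every power of two
$t\leq n$. For $u\neq v$, let $t$ be the least such power with $N_t(u)\cap N_t(v)\neq\varnothing$. It exists because the largest power exceeds $n/2$, and $t\geq2$ because
$N_1(v)=\{v\}$. Set $\hat d(u,v)=\delta_t(u)+\delta_t(v)$. The triangle inequality gives $\hat d(u,v)\geq d(u,v)$.

The sets $N_{t/2}(u)$ and $N_{t/2}(v)$ are disjoint. In particular $u\notin N_{t/2}(v)$, so each $x\in N_{t/2}(v)$ satisfies $\delta(v,x)\leq\delta(v,u)\leq d(u,v)+r_u$, and hence
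$\delta(u,x)\leq2d(u,v)+r_u$. The same holds with $u$ and $v$ exchanged. Thus there are $t$ agents $x$ for which both $\delta(u,x)$ and $\delta(v,x)$ are at most
$2d(u,v)+r_u+r_v$. So $\delta_t(u)$ and $\delta_t(v)$ obey this bound as well. Now~\eqref{eq:est} holds with $K=4$ and $z=0$, and Lemma~\ref{lem:reduce} gives distortion
$1+32\rho$.
\end{proof}

\subsection{Lower bounds for one round}\label{sec:detlb}

Part (a) of the next theorem completes the proof of Theorem~\ref{thm:det}.

\begin{theorem}\label{thm:detlb}
Let $n=2^h$ with $h\geq4$, and let $2h\leq k\leq n/2$. Consider a deterministic one-round mechanism.
\begin{enumerate}[(a),noitemsep]
\item If it handles arbitrary candidate sets with at most $\lambda n$ queries, then its distortion for $k$-median is at least $(h-2)/(4\lambda)$.
\item If it has bounded distortion for $A=\C$ under some norm, then it asks at least $n-h-2$ queries on some instance.
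\end{enumerate}
\end{theorem}

\begin{proof}
Place an agent $v_i$ and a candidate $a_i$ at each leaf $i$ of a complete binary tree of height $h$. Agent $v_i$ ranks the candidates $a_j$ by the height of the lowest common ancestor
$i\wedge j$, with ties broken in a fixed way. These rankings determine the queries. Say that the query $(v_i,a_j)$ is made \emph{at} the node $i\wedge j$.

Let $x$ and $y$ be nodes with heights in $[1,h-2]$, neither an ancestor of the other. Choose a set $Z$ of exactly $k-2$ internal nodes that is closed under taking ancestors, contains all proper
ancestors of $x$ and $y$, and contains neither $x$ nor $y$. This is possible because there are at most $2h-2$ such ancestors, and more than $n/2$ internal nodes lie outside the subtrees of $x$ and
$y$. Deleting $Z$ leaves $k-1$ subtrees, two of which are rooted at $x$ and $y$.

\emph{Mark} each agent who is asked a query at $x$ or $y$. Let $\mu$ be $1$ on marked agents, and $0$ on all other agents and all candidates. Let $\phi_x$ be $n$ on $Z$, $1$ at $x$, and $0$ on all other
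nodes. For distinct points $u,w\in\C\cup A$ at leaves $i,j$, set
\[
d_x(u,w)=\max\{\mu(u),\mu(w),\phi_x(i\wedge j)\}.
\]
This is an ultrametric consistent with the rankings. Define $d_y$ in the same way, with the same marks. Every query at $x$ or $y$ has answer $1$ in both metrics, and all other answers also agree.
So the mechanism returns the same committee $S$ for both.

In each metric, the candidates occupy exactly $k$ distinct locations. Opening all of them costs $1$ for each marked agent and $0$ for all others. If $S$ misses one of the $k-1$ subtrees, some agent pays
$n$. Otherwise, one of the subtrees of $x$ and $y$, say that of $x$, contains exactly one member of $S$. Under $d_x$, at least half of the agents below $x$ then pay at least $1$.

For (a), there is a height $t\in[1,h-2]$ whose nodes receive at most $\lambda n/(h-2)$ queries in total. There are $n/2^{t+1}$ sibling pairs at this height, so for some sibling pair $x,y$, at most
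$2^{t+1}\lambda/(h-2)$ agents are marked. This bounds $\OPT$ in both metrics, while $S$ costs at least $2^{t-1}$ in one of them. The ratio is at least $(h-2)/(4\lambda)$.

For (b), identify $v_i$ with $a_i$. If no query is made at $x$ or at $y$, then nobody is marked, and we obtain instances with $A=\C$ and $\OPT=0$, in one of which $S$ has positive cost. Hence the unqueried nodes
with heights in $[1,h-2]$ lie on one root-to-leaf path, and there are at most $h-2$ of them. There are $n-4$ nodes with these heights, so at least $n-h-2$ queries are made.
\end{proof}

\section{Conclusions}

Constant distortion for $k$-committee election does not need adaptive value queries. Given the first choices, an expected $O(\log^*n)$ numbers on each ranked ballot suffice for all $k$ and all monotone symmetric
norms. With $\lambda\geq14$ numbers in expectation, the best such guarantee is $\Theta(\alpha(n,\lambda))$. When the agents are the candidates and the rankings are read first, one number per agent determines the metric
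within a factor of $8$.

Three questions remain open. First, Theorem~\ref{thm:lower} gives nothing for $k$-median, and we have not determined whether $O(1)$ expected queries per ballot give constant distortion for that objective. Second, for
randomized one-round mechanisms with $A\neq\C$ and $O(1)$ expected queries per agent, we have the upper bound of Theorem~\ref{thm:upper} but no superconstant lower bound. Third, our lower bound does not cover ballots on
which an agent's later questions depend on her own earlier answers.

\end{document}
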